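\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Message Dimensions of the\\ Generalized M-Network: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For every integer $m\geq 2$, the generalized M-network with parameter $m$ is known to have a $d$ dimensional vector linear solution over a finite field exactly when $m$ divides $d$. Das and Rai proved this by passing to discrete polymatroids and eliminating terms from a system of $m^m+m$ rank inequalities. In this paper, we obtain the necessity of the condition from the rank--nullity theorem and a dimension count at one well chosen terminal. The proof is valid over every field. With cardinalities in place of dimensions, it also shows that the same network has a solution, not necessarily linear, over a finite alphabet exactly when the alphabet size is a perfect $m^{\text{th}}$ power.
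\end{abstract}

\section{Introduction}

Network coding attains the min-cut bound in multicast networks \cite{ahlswede}, and scalar linear codes over a large enough field suffice for this purpose \cite{li}. Under general demands, linear solvability may depend on the message dimension whatever the field is. The standard example is the M-network of M\'{e}dard \textit{et al.} \cite{medard}, which is linearly solvable in dimension $2$ but not in dimension $1$. Das and Rai \cite{das} constructed, for each $m\geq 2$, a generalized M-network whose linear solutions occur precisely in the dimensions divisible by $m$. In this paper, we give a short proof of their theorem. We restrict the source messages so that $m$ of the $2m-1$ inputs of every terminal vanish, and we look at the terminal which then has the most left to decode.

The earlier works closest to ours are the following. In \cite{dougherty}, Dougherty \textit{et al.} used Shannon-type inequalities to exclude all odd dimensions for the M-network. The proof in \cite{das} extends their argument. It invokes the correspondence between vector linear solutions and discrete polymatroids \cite{sundar}, shows that $m^2$ edges have full rank, derives two families of rank inequalities, and combines them in $m-1$ rounds of elimination. In \cite{fractional}, this method was carried over to fractional codes. In \cite[Theorem 3.6]{connelly}, Connelly and Zeger proved the same divisibility criterion for another generalization of the M-network, called the Dim-$n$ network. For codes that need not be linear, Rasala Lehman and Lehman \cite{lehman} had already constructed networks that are solvable exactly when the alphabet size is a perfect $m^{\text{th}}$ power. To our recollection, their argument also fixes the value on a bottleneck edge and counts the message values that remain possible, and we claim no novelty for this device. A condition on the alphabet size does not settle the linear problem, since $q^d$ can be an $m^{\text{th}}$ power without $m$ dividing $d$. Our proofs use none of these results. The routing scheme in the sufficiency part is the one from \cite{das}, and we verify it in full.

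Section~\ref{sec:prelim} fixes the coding model. Section~\ref{sec:main} describes the network and states the results. The linear case is proved in Section~\ref{sec:linear}, and the case of arbitrary codes in Section~\ref{sec:general}. Section~\ref{sec:conclusion} contains closing comments.

\section{Preliminaries}\label{sec:prelim}

A network is a finite directed acyclic graph with designated sources and terminals. Each source generates one message, and each terminal demands some of these messages. In a \emph{code} over an alphabet $\mathcal{A}$, every source message is an element of $\mathcal{A}$, and every edge carries one element of $\mathcal{A}$. An edge leaving a source carries a function of the message of that source. Any other edge carries a function of the values entering its tail, and a terminal outputs a function of the values entering it. The code is a \emph{solution} if, for every assignment of the source messages, each terminal outputs the messages it demands.

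Let $\mathbb{F}$ be a field and $d$ a positive integer. A \emph{$d$ dimensional vector linear solution} over $\mathbb{F}$ is a solution over $\mathcal{A}=\mathbb{F}^d$ in which all of these functions are $\mathbb{F}$-linear. The integer $d$ is the \emph{message dimension}. For $\mathbb{F}=\mathbb{F}_q$ this is the model of \cite{das}.

\section{Main Result}\label{sec:main}

\begin{figure}[!t]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={inner sep=2pt}]
\node (t) at (6,0) {$t$};
\foreach \k in {1,...,5}{\node (v\k) at (2*\k,1.3) {$v_{\k}$};}
\foreach \i in {1,2,3}{
  \node (u\i) at (3*\i,3) {$u_{\i}$};
  \foreach \j in {1,2,3}{
    \node (s\i\j) at (3*\i+0.9*\j-1.8,4) {$s_{\i\j}$};
    \draw[->] (s\i\j) -- (u\i);}
  \draw[->,dashed] (u\i) -- (v\i);
  \draw[->,dashed] (v\i) -- (t);
  \draw[->] (u\i) -- (v4);
  \draw[->] (u\i) -- (v5);}
\draw[->] (v4) -- (t);
\draw[->] (v5) -- (t);
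\end{tikzpicture}
\caption{The network $\mathcal{N}$ for $m=3$, with one of its $27$ terminals. The proof restricts the messages so that the dashed edges carry zero.}
\label{fig:network}
\end{figure}

Fix an integer $m\geq 2$. The generalized M-network $\mathcal{N}$ of \cite{das}, illustrated in Fig.~\ref{fig:network}, has a source $s_{ij}$ with message $X_{ij}$ for all $1\leq i,j\leq m$. We call $X_i=(X_{i1},\ldots,X_{im})$ the $i^{\text{th}}$ \emph{group} of messages. The intermediate nodes are $u_1,\ldots,u_m$ and $v_1,\ldots,v_{2m-1}$, and the edges run
\begin{enumerate}
\item from each $s_{ij}$ to $u_i$;
\item from each $u_i$ to $v_i$ and to each of $v_{m+1},\ldots,v_{2m-1}$;
\item from each of $v_1,\ldots,v_{2m-1}$ to every terminal.
\end{enumerate}
There is one terminal for every $(j_1,\ldots,j_m)\in\{1,\ldots,m\}^m$, and it demands $(X_{1j_1},\ldots,X_{mj_m})$.

\begin{theorem}[Das and Rai \cite{das}, for finite fields]\label{thm:linear}
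Let $\mathbb{F}$ be any field and $d$ a positive integer. Then $\mathcal{N}$ admits a $d$ dimensional vector linear solution over $\mathbb{F}$ if and only if $m$ divides $d$.
\end{theorem}

In particular, the following holds.

\begin{corollary}
Over every field, the least message dimension of a vector linear solution of $\mathcal{N}$ is $m$.
\end{corollary}

The same argument handles arbitrary codes. The next statement is not needed for Theorem~\ref{thm:linear}.

\begin{theorem}\label{thm:general}
Let $\mathcal{A}$ be a finite alphabet with at least two elements. Then $\mathcal{N}$ admits a solution over $\mathcal{A}$ if and only if $|\mathcal{A}|$ is the $m^{\text{th}}$ power of an integer.
\end{theorem}

\begin{remark}
For $m=2$, the network $\mathcal{N}$ is the M-network, and Theorem~\ref{thm:linear} gives the parity result of \cite{dougherty}. Theorem~\ref{thm:general} says that $\mathcal{N}$ also has the property exhibited by the networks of \cite{lehman}.
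\end{remark}

\section{Proof of Theorem \ref{thm:linear}}\label{sec:linear}

Suppose that a $d$ dimensional vector linear solution is given. The vector $Y_i$ on the edge $(u_i,v_i)$ is a linear function of the group $X_i$ alone. Let $K_i\subseteq(\mathbb{F}^d)^m$ be the kernel of this function. Among the projections of $K_i$ to the $m$ factors $\mathbb{F}^d$, let $P_i$ be one of largest dimension, say the projection to the factor $j_i$.

\begin{claim}\label{cl:terminal}
$\dim P_1+\cdots+\dim P_m\leq (m-1)d$.
\end{claim}

\begin{proof}
Let $t$ be the terminal demanding $(X_{1j_1},\ldots,X_{mj_m})$, and let $(X_1,\ldots,X_m)$ range over $K_1\times\cdots\times K_m$. The output of $t$ then ranges over all of $P_1\times\cdots\times P_m$. For $i\leq m$, the only input of $v_i$ is $Y_i=0$, so $v_i$ sends zero. Hence the output of $t$ is a linear function of the $(m-1)d$ symbols that it receives from $v_{m+1},\ldots,v_{2m-1}$.
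\end{proof}

\begin{claim}\label{cl:group}
$(m-1)d\leq m\dim P_i$ for $1\leq i\leq m$.
\end{claim}

\begin{proof}
By rank--nullity, $\dim K_i\geq md-d$. Since $K_i$ lies in the product of its $m$ projections, $\dim K_i\leq m\dim P_i$.
\end{proof}

With $p=\min_i\dim P_i$, the two claims give
\begin{equation}\label{eq:chain}
(m-1)d\;\leq\; mp\;\leq\;\dim P_1+\cdots+\dim P_m\;\leq\;(m-1)d.
\end{equation}
Thus $d=m(d-p)$, and $m$ divides $d$.

For the converse, let $m$ divide $d$, and write $\mathbb{F}^d=B^m$ with $B=\mathbb{F}^{d/m}$. We route as in \cite{das}. Each message consists of $m$ blocks, $X_{ij}=(X_{ij}^{0},\ldots,X_{ij}^{m-1})\in B^m$, and is sent unchanged to $u_i$. The node $u_i$ sends $(X_{i1}^{0},\ldots,X_{im}^{0})$ to $v_i$, which forwards it to all terminals. For $1\leq l\leq m-1$, the node $u_i$ sends $(X_{i1}^{l},\ldots,X_{im}^{l})$ to $v_{m+l}$. So $v_{m+l}$ holds block $l$ of every message, and it sends $(X_{1j_1}^{l},\ldots,X_{mj_m}^{l})$ to the terminal indexed by $(j_1,\ldots,j_m)$. Every edge carries $m$ blocks, and every terminal obtains all blocks of the messages it demands. The code only copies coordinates, so it is linear. \hfill$\blacksquare$

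\begin{remark}
The projection of $K_i$ to the factor $j$ has dimension $\operatorname{rank}(Y_i,X_{ij})-\operatorname{rank}(Y_i)$, where $Y_i$ and $X_{ij}$ are viewed as linear functions of $X_i$. Claims~\ref{cl:terminal} and~\ref{cl:group} therefore play the roles of Sets I and II in \cite{das}, which for $m=2$ go back to \cite{dougherty}. Two changes shorten the proof. Working in the kernels removes the polymatroids, the determination of the edge ranks and the repeated use of submodularity. Choosing the largest projection in each group removes the elimination.
\end{remark}

\begin{remark}
The argument also gives the necessity part of \cite[Theorem 3.6]{connelly}. In the Dim-$m$ network, the groups and demands are as in $\mathcal{N}$, but each group has $m-1$ edges to a relay node of its own. Apart from the edges leaving these relays, a terminal has just one incoming edge. Take $K_i$ to be the common kernel of the $m-1$ edges entering the $i^{\text{th}}$ relay. Then $\dim K_i\geq d$, and (\ref{eq:chain}) becomes $d\leq mp\leq\sum_i\dim P_i\leq d$.
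\end{remark}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

Put $a=|\mathcal{A}|$ and suppose that a solution over $\mathcal{A}$ is given. The value on the edge $(u_i,v_i)$ is a function $\mathcal{A}^m\to\mathcal{A}$ of $X_i$, so it is constant on some set $K_i\subseteq\mathcal{A}^m$ with $|K_i|\geq a^{m-1}$. Let $P_i$ be a largest coordinate projection of $K_i$, say to the coordinate $j_i$. Since $K_i$ lies in the product of its projections, $a^{m-1}\leq|P_i|^m$.

As the messages range over $K_1\times\cdots\times K_m$, the terminal indexed by $(j_1,\ldots,j_m)$ outputs every element of $P_1\times\cdots\times P_m$. Its inputs from $v_1,\ldots,v_m$ stay constant, and its other inputs take at most $a^{m-1}$ joint values. With $p=\min_i|P_i|$, we obtain
\begin{equation}
a^{m-1}\;\leq\; p^m\;\leq\;|P_1|\cdots|P_m|\;\leq\; a^{m-1}.
\end{equation}
Hence $a=(a/p)^m$. A rational number whose $m^{\text{th}}$ power is an integer is itself an integer, so $a$ is a perfect $m^{\text{th}}$ power.

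Conversely, if $a$ is a perfect $m^{\text{th}}$ power, identify $\mathcal{A}$ with $B^m$ for a finite set $B$. The routing scheme of Section~\ref{sec:linear} uses no structure on $B$, so it is a solution over $\mathcal{A}$. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

The restriction on the message dimension of the generalized M-network comes from a rounding obstruction at a single terminal. Once the edges $(u_i,v_i)$ carry zero, some message in each of the $m$ groups still has at least $\lceil (m-1)d/m\rceil$ free dimensions. The terminal demanding these $m$ messages must recover them from $(m-1)d$ symbols, which is possible only if $m$ divides $d$. The same count determines the finite alphabets over which the network is solvable by arbitrary codes.

\end{document}
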